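\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{A Short Proof of Delay Supermodularity in Stable Cache-enabled Multi-Cell Cooperative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperating base stations (BSs) can shorten both transmission and queuing times by choosing their cached contents jointly. Sun, Chen and Liu showed that the average delay in such a network is a nonincreasing supermodular function of the cache placement, provided the queues are stable, and deduced a $1/2$ guarantee for greedy caching. In this paper, we derive supermodularity from a single identity. The delay that one more cached copy saves in a cell is a product of two nonnegative factors, and neither factor can grow as the caches fill. The proof uses no case analysis, convexity, closure theorem or series expansion. For a network that is stable with empty caches, we then prove that greedy caching attains half of the optimal delay reduction under any partition matroid that limits the number of contents per BS. This covers contents of equal size. The original paper also asserts the matroid structure and the guarantee for unequal sizes, and we show that both can fail there. When each content takes at most a fraction $\epsilon<1$ of each cache, we prove the ratio $(1-\epsilon)/(2-\epsilon)$ for its size-aware greedy rule under the same stability condition.
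\end{abstract}

\section{Introduction}
A content stored at a base station (BS) can be delivered without crossing the backhaul. If the BSs are interconnected, the same copy also serves the other cells. Faster deliveries shorten the queues in turn, so that one caching decision affects the delay of requests for every content. This coupling is the main obstacle in analyzing cache placement algorithms.

Without queuing, the authors in \cite{femto} treat delay minimization as monotone submodular maximization over a partition matroid, for which the greedy algorithm has ratio $1/2$ \cite{fnw}. Sun, Chen and Liu \cite{sun} extend this approach to a queuing model, and their main result is that the average delay remains supermodular. Their proof sorts the placements into five classes, tabulates the change of the traffic intensity $\rho$ in each class, and compares the classes. It then carries the conclusion over to the second moment of the service time, checks that $1/(1-\rho)$ is increasing and convex, and applies closure results for compositions and for products.

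Several later works consider related objectives. The authors in \cite{amer} adopt the same delay formula for device-to-device caching. Their case analysis covers the download time but does not treat the waiting term. In \cite{kelly}, supermodularity is proved for sums of convex nondecreasing functions of the individual queue loads. That theorem does not directly apply here, since the waiting time in \cite{sun} is not a function of the load alone. To estimate gradients, the authors in \cite{kelly} also show that powers of a load are positive combinations of products of cache-miss indicators, a technique developed further in \cite{taylor}. Together with a geometric series, this would give another proof of supermodularity, through an infinite expansion.

These routes first establish a structural property of the load and then transport it through the delay formula. In this paper, we compute the marginal gain of the delay itself. One subtraction gives identity (\ref{key}) below, and supermodularity on all stable placements can be read off from it. A few more lines prove the $1/2$ guarantee by the classical argument of \cite{fnw}. The only outside result that these proofs use is the Pollaczek--Khinchine formula, which supplies the expression for the objective.

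Two points in the statement of \cite{sun} need care. First, the ratio $1/2$ refers to the reduction in delay relative to empty caches, as in \cite{kelly}. It therefore presupposes that the delay with empty caches is finite. Second, \cite{sun} replaces a capacity in bits by a bound on the number of cached contents. This step is exact for equal sizes. For unequal sizes, we show that the matroid property and the greedy guarantee are false in general, and we give a substitute for contents that are small relative to the caches.

\section{System Model}
This section recalls the model of \cite{sun}, written in terms of sets.

\subsection{Network Architecture}
The BSs are indexed by $\mathcal K=\{1,\dots,K\}$, and BS $k$ can store $C_k$ bits. Every BS is linked to all the other BSs and to the core network, which holds all the contents.

\subsection{Content Characteristics}
The library is $\mathcal F=\{1,\dots,F\}$, and content $f$ has $S_f>0$ bits. A \emph{placement} is a subset $X$ of $G=\mathcal K\times\mathcal F$, where $(k,f)\in X$ means that BS $k$ stores $f$. We write $G_k=\{k\}\times\mathcal F$ and $X+e=X\cup\{e\}$.

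Content $f$ has popularity $P_{k,f}\ge0$ in cell $k$, normalized as $\bar P_{k,f}=P_{k,f}/\sum_iP_{k,i}$. In \cite{sun}, the totals $\sum_kP_{k,f}$ follow a Zipf law with exponent $\gamma\ge0$, and the sizes are drawn from an exponential distribution. Our positive results need neither assumption.

\subsection{Traffic Characteristics}
Requests reach BS $k$ as a Poisson process of rate $\lambda_k>0$. Each one independently asks for $f$ with probability $\bar P_{k,f}$, and they are served in order of arrival. A request is served from the local cache if possible (Route 1), otherwise from another BS if possible (Route 2), and otherwise from the core network (Route 3). Given the routes, the service times are independent and exponential, with mean $\tau_i$ on Route $i$, where $0<\tau_1\le\tau_2\le\tau_3$. As in the analysis of \cite{sun}, the individual sizes $S_f$ enter only the storage constraints.

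Let $d_{k,j}=\tau_1$ for $j=k$ and $d_{k,j}=\tau_2$ for $j\neq k$. Since the fastest available route is used, the mean service time of content $f$ at BS $k$ is
\begin{equation}\label{t}
t_{k,f}(X)=\min\bigl(\{\tau_3\}\cup\{d_{k,j}:(j,f)\in X\}\bigr).
\end{equation}

\section{Delay Analysis and Problem Formulation}
In this section, we express the delay through (\ref{t}) and state the placement problem.

\subsection{Queuing Model}
For BS $k$, define
\begin{equation}\label{moments}
\rho_k=\lambda_k\sum_{f}\bar P_{k,f}\,t_{k,f},\qquad
m_k=\lambda_k\sum_{f}\bar P_{k,f}\,t_{k,f}^2 .
\end{equation}
A placement $X$ is \emph{stable} if $\rho_k(X)<1$ for all $k$. Enlarging $X$ can only lower the minimum in (\ref{t}), so $t_{k,f}$, $\rho_k$ and $m_k$ are nonincreasing in $X$. In particular, a superset of a stable placement is stable. All placements are stable exactly when the empty one is, that is, when
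\begin{equation}\label{stable}
\lambda_k\tau_3<1,\qquad\forall k\in\mathcal K.
\end{equation}

\subsection{Average Delay in a Single Cell}
\begin{proposition}
Under a stable placement, the steady-state mean delay of a request at BS $k$ is
\begin{equation}\label{Tk}
T_k=\frac{\rho_k}{\lambda_k}+W_k,\qquad W_k=\frac{m_k}{1-\rho_k}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The Pollaczek--Khinchine formula \cite{kleinrock} states that a first-in first-out M/G/1 queue with arrival rate $\lambda_k$, service time $\sigma$ and $\lambda_k\mathbb E\sigma<1$ has mean waiting time $\lambda_k\mathbb E\sigma^2/(2-2\lambda_k\mathbb E\sigma)$. Here $\lambda_k\mathbb E\sigma=\rho_k$ and $\lambda_k\mathbb E\sigma^2=2m_k$. Adding the mean service time gives (\ref{Tk}).
\end{IEEEproof}

Grouping the contents by route turns (\ref{Tk}) into the formula of \cite[Proposition 1]{sun}. Note that $W_k$ is nonincreasing on stable placements, because $m_k$ and $\rho_k$ are.

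\subsection{Optimization Problem}
With $\lambda=\sum_k\lambda_k$, the network delay is $T=\sum_k(\lambda_k/\lambda)T_k$, and we set $T=\infty$ for unstable placements. The problem is
\begin{equation}\label{P}
\min_{X\subseteq G}\ T(X)\quad\text{s.t.}\quad
\sum_{f:(k,f)\in X}S_f\le C_k,\ \ \forall k\in\mathcal K.
\end{equation}
For stable $X$, the \emph{marginal gain} of $e\in G$ is
\[
\Delta_e(X)=T(X)-T(X+e).
\]
The function $T$ is nonincreasing and supermodular on the stable placements if
\begin{equation}\label{super}
\Delta_e(X)\ge\Delta_e(Y)\ge0
\end{equation}
for all $e\in G$ and all stable $X\subseteq Y$. Under (\ref{stable}), problem (\ref{P}) is the same as maximizing the \emph{gain} $g(X)=T(\varnothing)-T(X)$. Approximation ratios refer to $g$, since $-T$ itself is negative.

\section{Approximation Algorithms}
We first recall why (\ref{P}) is hard. We then prove the main theorem, and finally examine contents of unequal size.

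\subsection{A Special Case}
Let $\tau_1<\tau_2=\tau_3$, assume (\ref{stable}), and let $h_k=\sum_{f:(k,f)\in X}\bar P_{k,f}$ be the local hit probability. Then
\begin{equation}\label{hit}
\begin{aligned}
\rho_k&=\lambda_k\bigl(\tau_3-h_k(\tau_3-\tau_1)\bigr),\\
m_k&=\lambda_k\bigl(\tau_3^2-h_k(\tau_3^2-\tau_1^2)\bigr),
\end{aligned}
\end{equation}
so $T_k$ is a strictly decreasing function of $h_k$ alone. As observed in \cite{sun}, each BS then faces a knapsack problem.

Any knapsack instance, with values $v_f>0$, weights $S_f$ and capacity $C_1$, arises in this way. Take $K=2$, $C_2=0$, $P_{1,f}=v_f/(2F\sum_iv_i)$ and $P_{2,f}=1/F-P_{1,f}$, which obeys the Zipf law with $\gamma=0$. Then $h_2=0$ and $h_1$ is proportional to the packed value. Since the knapsack problem is NP-hard \cite{karp}, so is (\ref{P}).

\subsection{The General Case}
We return to arbitrary $\tau_1\le\tau_2\le\tau_3$. For integers $N_k\ge0$, consider the partition matroid
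\[
\mathcal I=\{X\subseteq G:\ |X\cap G_k|\le N_k,\ \forall k\}.
\]

\begin{lemma}\label{matroid}
If all contents have size $S$, the feasible set of (\ref{P}) is $\mathcal I$ with $N_k=\lfloor C_k/S\rfloor$.
\end{lemma}
\begin{IEEEproof}
The $k$-th constraint reads $S\,|X\cap G_k|\le C_k$.
\end{IEEEproof}

\begin{lemma}\label{main}
For arbitrary content sizes, $T$ is nonincreasing and supermodular on the stable placements.
\end{lemma}
\begin{IEEEproof}
Fix a cell $k$, an element $e=(j,f)$ and a stable $X$. Write $t,\rho,m,W$ for $t_{k,f},\rho_k,m_k,W_k$ at $X$, and use primes for their values at $X+e$. Adding $e$ affects only content $f$, and $t'=\min\{t,d_{k,j}\}$. Hence, with $x^+=\max\{x,0\}$,
\begin{align*}
\rho-\rho'&=\lambda_k\bar P_{k,f}\,(t-d_{k,j})^+,\\
m-m'&=(\rho-\rho')(t+t').
\end{align*}
Subtracting $W'=m'+\rho'W'$ from $W=m+\rho W$ gives
\[
(1-\rho)(W-W')=(\rho-\rho')(t+t'+W').
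\]
Therefore, by (\ref{Tk}),
\begin{multline}\label{key}
T_k(X)-T_k(X+e)\\
=\bar P_{k,f}\,(t-d_{k,j})^+\left(1+\lambda_k\,\frac{t+t'+W'}{1-\rho}\right).
\end{multline}
When $X$ grows, none of $t$, $t'$, $W'$ and $\rho$ increases. So both factors in (\ref{key}) are nonnegative and nonincreasing in $X$, and the same holds for their product. Averaging over $k$ gives (\ref{super}).
\end{IEEEproof}

In (\ref{key}), the first factor is the mean service time saved per request, and the second is the amount by which the queue magnifies that saving. The relation $W=m+\rho W$ is the familiar mean-value form of the Pollaczek--Khinchine formula, and the subtraction is a discrete quotient rule.

The conventional greedy caching (CGC) algorithm of \cite{sun} starts from $X=\varnothing$. Call $e\notin X$ a \emph{candidate} if $X+e$ is feasible. CGC repeatedly adds a candidate with the largest $\Delta_e(X)$, and stops when no candidate has positive marginal gain.

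\begin{theorem}\label{thm}
Assume (\ref{stable}). Then $g$ is nondecreasing and submodular on $2^G$. For any integers $N_k\ge0$, the output $X$ of CGC with feasible set $\mathcal I$ satisfies
\[
g(X)\ge\tfrac12\max_{Y\in\mathcal I}g(Y).
\]
In particular, for contents of equal size, (\ref{P}) is a monotone submodular maximization over a partition matroid, and CGC attains half of the optimal gain.
\end{theorem}
\begin{IEEEproof}
The first claim is Lemma \ref{main}, and the last follows from the others by Lemma \ref{matroid}. For the ratio, we specialize the argument of \cite{fnw}. Let $\pi_k=\max_{e\in G_k}\Delta_e(X)\ge0$.

If $\pi_k>0$, a maximizer $e$ lies outside $X$, so cache $k$ is full at termination. At each of the $N_k$ steps that filled this cache, $e$ was a candidate, with marginal gain at least $\pi_k$ by (\ref{super}). Each of these steps thus gained at least $\pi_k$, and so $g(X)\ge\sum_kN_k\pi_k$.

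Now add the elements of any $Y\in\mathcal I$ to $X$ one at a time. By (\ref{super}),
\begin{equation}\label{upper}
g(Y)\le g(X\cup Y)\le g(X)+\sum_{e\in Y}\Delta_e(X).
\end{equation}
The last sum is at most $\sum_kN_k\pi_k\le g(X)$.
\end{IEEEproof}

If (\ref{stable}) fails, then $g$ is undefined, but Lemma \ref{main} still holds. One may then start CGC from any stable $X_0\in\mathcal I$, as is done in \cite{kelly}. The same proof, with $N_k-|X_0\cap G_k|$ free slots in cache $k$, gives half of the largest reduction $T(X_0)-T(Y)$ over all $Y\in\mathcal I$ containing $X_0$.

\subsection{Unequal Content Sizes}
In \cite[Lemma 1]{sun}, the matroid description of (\ref{P}) is stated without a condition on the sizes. Some condition is necessary, both for that lemma and for the guarantee drawn from it.

\begin{proposition}\label{counter}
For every $\delta>0$, there is an instance of (\ref{P}) with Zipf popularity, satisfying (\ref{stable}), in which the feasible placements do not form a matroid and CGC attains less than $\delta$ times the optimal gain.
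\end{proposition}
\begin{IEEEproof}
Take $K=1$, $\tau_1<\tau_2=\tau_3$ and $F=n+1$ with $n\ge2$. Let $\bar P_{1,f}=1/(fH)$, where $H=\sum_{f=1}^{n+1}1/f$. Choose $C_1=2n$, $S_1\in(2n-1,2n)$ and $S_f\in(1,2)$ for $f\ge2$. The maximal feasible sets of contents are $\{1\}$ and $\{2,\dots,n+1\}$. Their cardinalities differ, which is impossible in a matroid.

By (\ref{hit}), CGC selects the most popular content and then stops, with $h_1=1/H$. The other maximal set has $h_1=(H-1)/H$. As $\lambda_1\to0$, the waiting time vanishes and the gain of any placement tends to $h_1(\tau_3-\tau_1)$. The ratio of the two gains thus tends to $1/(H-1)$, which is less than $\delta$ for large $n$.
\end{IEEEproof}

The sizes in this example range over an open set, so they occur with positive probability when drawn independently from an exponential distribution.

The heuristic greedy caching (HGC) algorithm of \cite{sun} instead adds the candidate $(k,f)$ with the largest $\Delta_{(k,f)}(X)/S_f$, until no candidate remains. It is evaluated only numerically in \cite{sun}. Selection by gain per unit size is classical \cite{wolsey}, and has also been applied to caching with separate knapsack constraints in \cite{bg}. Counting bits in place of slots in the proof of Theorem \ref{thm} gives the following bound.

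\begin{proposition}\label{hgc}
Assume (\ref{stable}), and let $S_f\le\epsilon C_k$ for all $k$ and $f$, where $\epsilon<1$. Then the output $X$ of HGC satisfies
\[
g(X)\ge\frac{1-\epsilon}{2-\epsilon}\,g(Y)
\]
for every placement $Y$ that is feasible in (\ref{P}).
\end{proposition}
\begin{IEEEproof}
Let $\pi_k=\max_f\Delta_{(k,f)}(X)/S_f$. If $\pi_k>0$, a maximizer $e=(k,f)$ lies outside $X$, so it ceased to fit after some step. Cache $k$ then held more than $C_k-S_f\ge(1-\epsilon)C_k$ bits. All of them were added while $e$ was a candidate, so by (\ref{super}) they gained at least $\pi_k$ per bit. No step has negative gain, and hence $g(X)\ge(1-\epsilon)\sum_k\pi_kC_k$.

On the other hand, (\ref{upper}) gives
\[
g(Y)\le g(X)+\sum_k\pi_kC_k\le g(X)+\frac{g(X)}{1-\epsilon},
\]
which is the claim.
\end{IEEEproof}

\section{Numerical Results}
Table \ref{tab} illustrates identity (\ref{key}) and plays no part in the proofs. We take $K=F=2$ and $\bar P_{k,f}=1/2$, with the rates used in \cite{sun}: $\lambda_k=0.5$ requests/s and $(\tau_1,\tau_2,\tau_3)=(0.05,0.2,1)$ s. The element $e=(1,1)$ is added to three nested placements. The two delays are computed from (\ref{Tk}), and the last column is computed separately from the right side of (\ref{key}).

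\begin{table}[t]
\renewcommand\arraystretch{1.3}
\centering
\caption{Delay in Cell 1 Before and After Adding $e=(1,1)$, in Seconds}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
$X$ & $T_1(X)$ & $T_1(X+e)$ & Saving by (\ref{key})\\
\hline
$\varnothing$ & 2.00000 & 0.86483 & 1.13517\\
$\{(1,2)\}$ & 0.86483 & 0.05128 & 0.81355\\
$\{(1,2),(2,1)\}$ & 0.13633 & 0.05128 & 0.08505\\
\hline
\end{tabular}
\end{table}

From the first row to the second, only the queuing factor falls, because a different content has been cached. From the second row to the third, both factors fall, because a neighboring BS now holds content 1.

\section{Conclusion}
We have reproved the supermodularity theorem of Sun, Chen and Liu by computing the marginal gain of a cached copy exactly. The results are as follows.
\begin{itemize}
\item On stable placements, the average delay is nonincreasing and supermodular for arbitrary popularities, arrival rates and content sizes.
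\item If the network is stable with empty caches and each BS may store a prescribed number of contents, CGC attains half of the optimal delay reduction.
\item With unequal sizes, CGC has no constant guarantee. Under the same stability condition, HGC attains the ratio $(1-\epsilon)/(2-\epsilon)$ when no content exceeds a fraction $\epsilon<1$ of any cache.
\end{itemize}

\end{document}
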